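\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}
\begin{document}
\title{A polynomial-time method for random instances of the one-dimensional minimax bin-packing problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Vil\`a and Pereira proved that the minimax bin-packing problem with bin size constraints is strongly NP-hard, and they gave a heuristic whose error is at most the range of the weights. We study random instances with a fixed number $T\geq3$ of sets and a growing number $B$ of bins. The weights are independent and uniform on $\{1,\dots,M\}$, where $M\geq B^{1+\varepsilon}$ for a fixed $\varepsilon>0$. We give a randomized polynomial-time algorithm that, with high probability, finds a solution of value at most $\lceil W/B+\gamma M\rceil$, where $W$ is the total weight. Here $\gamma=O(B^{-2}\log^2B)$ for $T=3$, and $\gamma=B^{-(T+1)/2+\varepsilon}$ for $T\geq4$. When $\gamma M\to0$, the solution is optimal with high probability. For $T=3$, a counting bound shows that $\gamma$ is best possible up to the factor $\log^2B$, even with unlimited running time.

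\section{Introduction}\label{s1}

An instance of the one-dimensional minimax bin-packing problem with bin size constraints (MINIMAX\_BSC) consists of $T$ sets of $B$ weighted items. We call these sets \emph{classes}. A \emph{group} contains one item of each class, and a solution divides all the items into $B$ groups. The value of a solution, which is to be minimized, is the weight of its heaviest group. If the weights are integers with total $W$, no solution has value below $\lceil W/B\rceil$.

In test design the groups are questionnaires of $T$ questions, and the excess over $W/B$ measures how far they are from being equally difficult. Brusco, K\"ohn and Steinley \cite{BKS} solved large instances by integer programming and simulated annealing. Vil\`a and Pereira \cite{VP} then proved hardness results and gave a constructive heuristic whose excess is at most the largest range of a class. The same problem has been studied as that of permuting the entries within the columns of a matrix \cite{CY,Hsu}, and it has an efficient approximation scheme \cite{GJK}. These worst-case results do not say how evenly a typical instance can be balanced in polynomial time.

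That question has mostly been studied for number partitioning into a fixed number of parts \cite{BME,BCP}. With two parts, the optimal excess is exponentially small in the number of items \cite{KKLO}. The differencing method \cite{KK} stays far from it, and there is evidence that efficient algorithms must do so \cite{GK}. Less is known when there are many small groups. Dyer and Frieze \cite{DF} treated random instances of 3-PARTITION that are drawn so as to have a solution. M\"uyesser and Pokrovskiy \cite{MP} proved that zero-sum partitions into triples exist for random subsets of a finite group of order $M$, under the necessary size and sum conditions, at densities of at least $M^{-1/10^{100}}$. The closest algorithmic result is due to Frieze and Sorkin \cite{FS}. They attain the optimal exponent for the axial three-dimensional assignment problem in which all $B^3$ costs are independent. In our problem, $TB$ numbers determine all the costs.

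In this paper we give a polynomial-time algorithm for fixed $T\geq3$ and weights that are independent and uniform on $\{1,\dots,M\}$, with $M\geq B^{1+\varepsilon}$. Apart from integer rounding, its excess is, with high probability, $O(MB^{-2}\log^2B)$ for $T=3$ and at most $MB^{-(T+1)/2+\varepsilon}$ for $T\geq4$. With three classes, therefore, polynomial time loses at most a factor $O(\log^2B)$ in the excess, again apart from rounding. We know of no earlier efficient algorithm with comparable guarantees. For $T\geq4$ we do not prove that the exponent is best possible.

Several ideas in the proof come from elsewhere. Pushing the ungrouped items into ever smaller reserves is the method of iterative absorption \cite{BGKLMO}. Absorbers for zero-sum collections appear in \cite{MP}, and attaching a private absorber to each member of a small list is a feature of refined absorption \cite{DP}. Ferber and Kwan \cite{FK} used absorbers of large girth to reach the exponent $T/2$ in hypergraphs with independent edges. Our algorithm uses reserves that occupy ever shorter intervals of weights. It also relies on a feature of the minimax objective: only the \emph{total} unused capacity matters, so the few late groups may be much less precise than the early ones.

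Section \ref{s2} states the results and derives them from one proposition. Section \ref{s3} describes the algorithm and proves that proposition. Section \ref{s4} concludes.

We use the following notation. We write $n=B$, fix $T\geq3$ and $0<\varepsilon\leq1/2$, and put
\[
\kappa=\varepsilon/(2T),\qquad k=n^{1/2-2\kappa}.
\]
Thus $\varepsilon\geq6\kappa$ and $k\geq n^{1/3}$. We always take $n$ large. An event holds \emph{with high probability} if its probability tends to 1, and it is \emph{very likely} if it fails with probability $O(n^{-5T})$. Probabilities include the random choices of the algorithm. Polynomial time means polynomial in $n$ and $\log M$, with a degree that depends on $T$ and $\varepsilon$. A collection of items is \emph{balanced} if it has equally many items of each class.

\section{Complexity of random instances}\label{s2}

A \emph{random instance} has independent weights that are uniform on $\{1,\dots,M\}$. In the \emph{Poisson model}, the numbers of items of each class and each weight are independent Poisson variables with mean $n/M$. With probability $\Omega(n^{-T/2})$ every class has exactly $n$ items, and conditioning on this event gives a random instance. The next statement is proved in Section \ref{s3}.

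\textbf{Proposition 1}. Let $M\geq n^{1+\varepsilon}$. There is a number $\sigma=O(Mn^{-1}k^{3-T}\log^2n)$, equal to $0$ if $M\leq n^{T/2-\varepsilon}$, with the following property. Fix an integer $c$ with $|c-TM/2|\leq Mn^{-1/3}$. In the Poisson model, the probability is $O(n^{-4T})$ that
\begin{equation}\label{good}
\text{every class has $n$ items and}\quad\sigma\leq nc-W\leq Mn^{-5\kappa},
\end{equation}
but Algorithm 1 does not return a solution of value at most $c$ in polynomial time.

\textbf{Theorem 1}. Fix $T\geq3$ and $0<\varepsilon\leq1/2$. For a suitable constant $C$, let
\[
\gamma=CB^{-2}\log^2B\quad\text{if }T=3,\qquad
\gamma=B^{-(T+1)/2+\varepsilon}\quad\text{if }T\geq4.
\]
There is a randomized polynomial-time algorithm that, on a random instance with $M\geq B^{1+\varepsilon}$, returns with high probability a solution of value at most $\lceil W/B+\gamma M\rceil$.

\textbf{Proof}. Let $\gamma_0=Cn^{-2}k^{3-T}\log^2n$, with $C$ so large that $\sigma\leq n\gamma_0M/2$. Then $\gamma_0\leq\gamma$. Run Algorithm 1 with $c$ equal to the least multiple of $\lceil\gamma_0M/2\rceil$ that is at least $W/n+\gamma_0M/2$. We have $c\leq\lceil W/n+\gamma_0M\rceil$, and
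\[
\sigma\leq nc-W\leq n\gamma_0M+n\leq Mn^{-5\kappa}.
\]
By Hoeffding's inequality, $|c-TM/2|\leq Mn^{-1/3}$ is very likely. Although $c$ depends on the instance, it has only $O(1/\gamma_0)=O(n^T)$ possible values. Summing the bound of Proposition 1 over them and conditioning on the class sizes gives a failure probability of $O(n^{-2T})$. $\Box$

\textbf{Theorem 2}. Consider a random instance with $T$, $\varepsilon$ and $\gamma$ as in Theorem 1 and $M\geq B^{1+\varepsilon}$.

(a) If $\gamma M\to0$, then with high probability the optimal value is $\lceil W/B\rceil$ and an optimal solution is found in polynomial time.

(b) If $M\leq B^{T/2-\varepsilon}$ and the instance is conditioned on $B$ dividing $W$, then with high probability a solution whose groups all have the same weight is found in polynomial time.

\textbf{Proof}. Fixing all weights but one shows that each residue of $W$ modulo $n$ has probability between $1/(2n)$ and $2/n$. The bound of Theorem 1 equals $\lceil W/n\rceil$ unless $n\lceil W/n\rceil-W<n\gamma M$. This has probability at most $2\gamma M+2/n$, which proves (a).

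For (b), take $c=W/n$. Condition (\ref{good}) holds because $\sigma=0$, and $c$ has at most $TM=O(n^T)$ possible values. The previous calculation applies, and the extra conditioning multiplies the failure probability by at most $2n$. $\Box$

\textbf{Theorem 3}. If $M\geq10B^{T-1}$, then with high probability every solution of a random instance has value greater than $W/B+M/(10B^{T-1})$, and hence greater than $\lceil W/B\rceil$.

\textbf{Proof}. We use the usual first moment argument. Put $g=M/(10n^{T-1})\geq1$, and fix one of the $n!^{T-1}$ solutions. Its group weights are independent, and each takes a given value with probability at most $1/M$.

Suppose that the heaviest group weighs at most $W/n+g$. There are at most $nTM$ choices for this group and its weight. The other groups fall short of it by nonnegative integers with sum at most $ng$. These integers can be chosen in $\binom{n-1+\lfloor ng\rfloor}{n-1}\leq(3eg)^{n-1}$ ways. Since $n!\leq n^{n-1}$, the expected number of such solutions is at most
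\[
nT\,(3eg\,n^{T-1}/M)^{n-1}=nT(0.3e)^{n-1}\to0.\qquad\Box
\]

\textbf{Observation 1}. For $T=3$, the problem is solved exactly when $B^{1+\varepsilon}\leq M=o(B^2/\log^2B)$, whereas the bound $\lceil W/B\rceil$ is unattainable when $M\geq10B^2$. In the latter range, the excess of the algorithm is within a factor $O(\log^2B)$ of the optimal excess. For any fixed $T\geq3$, real weights that are uniform on $[0,1]$ can be rounded up to multiples of $B^{-T}$. The algorithm then has excess $O(\gamma)$, and the optimal excess is $\Omega(B^{-(T-1)})$. All of these statements hold with high probability. $\Box$

\section{Evaluation of the procedure}\label{s3}

Given the capacity $c$, choose integers $c_t$ with $\sum_tc_t=c$ and $|c_t-c/T|<1$. Subtract $c_t$ from every weight in class $t$. From now on, weights are these shifted weights. A group is \emph{feasible} if its weight is at most $0$, and its \emph{slack} is minus its weight. The total weight is $-s$, where $s=nc-W$.

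\noindent\textbf{Algorithm 1.}\\
Step 1. Divide the items at random into layers $X_0,X_1,\dots,X_I$ and $X_*$.\\
Step 2. Set aside a small absorber $A\subseteq X_0$ for the layer $X_*$.\\
Step 3. Put most of the other items of $X_0$ into feasible groups.\\
Step 4. For $i=1,\dots,I$, form feasible groups that contain all the remaining items of $X_{i-1}$ and most of the items of $X_i$.\\
Step 5. Complete each remaining item of $X_I$ to a feasible group with items of $X_*$.\\
Step 6. Divide $A$ and the remaining items of $X_*$ into feasible groups.

The idea is as follows. A layer with $m$ items per class will occupy intervals of length about $Mm/n$. An item has about $m^{T-1}$ completions in that layer, so a slack of about $Mn^{-1}m^{2-T}\log n$ per group is enough. The layer then uses a total slack of about $Mn^{-1}m^{3-T}\log n$, which does not depend on $m$ when $T=3$. We stop when $m$ is about $k$ and let the absorber finish.

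Sections \ref{layer} and \ref{abs} provide the subroutines, and Section \ref{guar} fixes the parameters. The subroutines enumerate tuples of items of bounded length, solve linear programs of constant size, and use two standard randomized procedures. They therefore run in polynomial time. Their random choices can be sampled with an error that is negligible in all our bounds.

The subroutines work with rounded weights, which we call \emph{values}. A group is \emph{exact} if its values sum to zero.

\subsection{Grouping one layer}\label{layer}

Let $V=\{-L,\dots,L\}$ and $N=2L+1$. The hexagonal weighting in the next proof is a discrete form of the one used by Gross and Wagner \cite{GW} for the Colonel Blotto game.

\textbf{Lemma 1}. Let $L\geq2$.

(a) There is a distribution on the zero-sum tuples of $V^T$ with uniform marginals and with all probabilities $O(N^{1-T})$.

(b) There is $\xi=\xi(L,T)>0$ with the following property. If $T$ distributions on $V$ have all probabilities in $[(1-\xi)/N,(1+\xi)/N]$ and their means sum to zero, then they are the marginals of a distribution on zero-sum tuples.

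\textbf{Proof}. First let $T=3$. Give the zero-sum triple $(x_1,x_2,x_3)$ the mass $\max_t|x_t|$. The triples in which a given coordinate equals $x$ have total mass
\[
|x|(|x|+1)+2\sum_{r=|x|+1}^Lr=L(L+1).
\]
Normalizing proves (a).

This distribution is positive on every zero-sum triple except the origin. Suppose that functions $f_1,f_2,f_3$ satisfy $\sum_tf_t(x_t)=0$ on its support. Comparing $(a+1,b,-a-b-1)$ with $(a,b+1,-a-b-1)$ gives
\[
f_1(a+1)-f_1(a)=f_2(b+1)-f_2(b)
\]
whenever $-L\leq a,b<L$ and $|a+b+1|\in\{1,2\}$. These equations link all the increments of $f_1$ and $f_2$. By symmetry, $f_t(x)=\theta x+b_t$ with a common slope $\theta$. A change of the marginals that preserves their totals and the sum of their means is orthogonal to all such functions. By linear algebra, it is produced by a signed measure on the support that depends linearly on the change. For small $\xi$, adding this measure keeps all masses nonnegative. This proves (b).

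To pass from $T$ to $T+1$, replace the last coordinate $x_T$ by a pair $(y,z)$ drawn from a three-coordinate distribution conditioned on its first coordinate being $-x_T$. In (a), the conditional probabilities are $O(1/N)$. In (b), prescribe for $x_T$ a nearly uniform distribution whose mean is the sum of the means required for $y$ and $z$. $\Box$

For the rest of this subsection we assume that $L$ is large and that
\[
n^{1/4}\leq m\leq n,\qquad d:=m^{T-1}/N\geq D\log n,
\]
where the constant $D$ is large in terms of the other constants. In a \emph{random class}, the numbers of items with the values $y\in V$ are independent Poisson variables with means at most $3m/N$. Different classes are independent. A fixed collection $K$ of further items is \emph{sparse} if $|K|\leq m$, its values lie in $[-3L/2,3L/2]$, and no value occurs more than $100T(1+mn^{1/10}/N)$ times.

\textbf{Lemma 2}. Take $j$ random classes, the first of which may be replaced by a sparse collection. Each of the following holds with probability $1-O(n^{-7T})$.

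(a) If $j\leq T-2$, then for every integer $u$ there are at most $w=O(1+dn^{-1/10})$ ways to choose one item from each class so that the values sum to $u$.

(b) Let $j=T-1$. Fix a constant $\eta>0$, an integer $u$, and a coefficient in $[0,1]$ for each tuple of values with sum $u$. Then the sum of the coefficients over all tuples of items with sum $u$ is within $\eta d$ of its mean.

\textbf{Proof}. We may assume that each class, when revealed, has at most $4m$ items. If $S$ is a sum of independent Poisson variables with coefficients in $[0,b]$ and has mean $\mu$, then $\Pr(S\geq z)\leq(e\mu/z)^{z/b}$ for $z>\mu$.

For (a), we show by induction that the number of ways is at most $w_j=O(1+m^jn^{1/10}/N)$. Start from $w_0=1$, or from $j=1$ for a sparse collection. Given the first $j-1$ classes, the count is a Poisson sum with coefficients at most $w_{j-1}$ and mean $O(m^j/N)$. It exceeds $w_j=C(w_{j-1}+m^jn^{1/10}/N)$ with probability at most $n^{-C/10}$ when $C$ is a large constant. Only $O(N)=O(n^T)$ values of $u$ can occur, so a union bound applies. Finally, $m^{T-2}n^{1/10}/N\leq dn^{-1/10}$.

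For (b), reveal the random classes in turn. After each step, the conditional expectation is a Poisson sum in the class just revealed, with mean $O(d)$. Its coefficients are $O(d/m)=O(w)$ before the last step, and at most $w$ in the last step by (a). By Bernstein's inequality, a step changes the conditional expectation by more than $\eta d/T$ with probability at most $2\exp(-\Omega(\eta^2d/w))$. Since $d/w=\Omega(\min\{D\log n,n^{1/10}\})$, a large $D$ suffices. $\Box$

An item $x$ of a sparse collection can be completed to an exact group by $\Theta(N^{T-2})$ tuples of values in $V$. Let $\nu_x$ be the uniform distribution on these tuples. Each marginal of $\nu_x$ is $O(1/N)$ pointwise. It is also unimodal, since on $V$ it is proportional to a shifted convolution of indicator functions of intervals. Define
\[
r_t(y)=\sum_{x\in K\text{ not in class }t}\nu_x(\text{the entry of class $t$ equals }y).
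\]

\textbf{Lemma 3}. There is $\beta_0=\beta_0(T)>0$ with the following property. Let $T$ random classes have mean $m/N$ at every value, and let $K$ be sparse with $|K|\leq\beta_0m$. Very likely, we can find in polynomial time disjoint exact groups, one for each $x\in K$, each consisting of $x$ and $T-1$ random items.

\textbf{Proof}. By Lemma 2(b), every $x$ has at least $b=\lceil c_0d\rceil$ candidate groups, where $c_0>0$ depends only on $T$. Keep exactly $b$ of them. The expected number of candidates that contain a random item of a given class and value is at most $|K|m^{T-2}/N\leq\beta_0d$. By the same lemma, no random item lies in more than $2\beta_0d$ candidates.

Let each $x$ choose a candidate uniformly and independently. For two intersecting candidates of different items of $K$, call it a bad event that both are chosen. A bad event has probability $b^{-2}$ and shares a variable with at most $4T\beta_0bd$ bad events, itself included. For small $\beta_0$, the product of these two numbers is at most $1/e$. Under this condition, the algorithm of Moser and Tardos \cite{MT} avoids all bad events in expected polynomial time. Restarting it up to $n$ times makes success very likely. $\Box$

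The next proof uses a theorem of Spencer \cite{Sp} (see also \cite{RT}). For every $\eta>0$ there is $\eta'>0$ with the following property. Suppose that a $T$-uniform hypergraph has all degrees in $[(1-\eta')\Delta,(1+\eta')\Delta]$, where $\Delta\geq1/\eta'$, and that every two vertices lie in at most $\eta'\Delta$ edges. Then, with probability at least $1/2$, the greedy matching in a random order of the edges misses at most a fraction $\eta$ of the vertices.

\textbf{Lemma 4}. There is $C_1=C_1(T)$, and for each fixed odd $J\geq5$ there is $\zeta(J)>0$, such that the following holds. Suppose that $J$ divides $N$, and cut $V$ into $J$ equal intervals, called cells. Let $T$ random classes have means $g_t(y)$, and let $K$ be sparse with $r_t\leq m/N$. Suppose that, for a constant $0<\eta\leq\zeta(J)$, the functions $u_t=g_t-r_t$ satisfy these conditions:

(i) $|u_t(y)-m/N|\leq\zeta(J)m/N$ for all $t$ and $y$;

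(ii) averaging $u_t$ on each cell changes it by at most $\eta m$ in the $\ell_1$ norm;

(iii) the totals $\sum_yu_t(y)$ differ by at most $\eta m$, and $|\sum_{t,y}y\,u_t(y)|\leq\eta mL$.

\noindent Then, very likely, we can find in polynomial time disjoint exact groups that contain all but $C_1\eta m$ of the items of $K$ and of the random classes.

\textbf{Proof}. Average each $u_t$ on the cells, and add constants to make the totals equal. To the first function add a multiple of the function that maps $y$ to the centre of its cell, so that the sum of the first moments becomes zero. By (ii) and (iii), these two corrections are $O(\eta m/N)$ pointwise, with a constant independent of $J$. The resulting functions $f_t$ are constant on cells, and $\|f_t-u_t\|_1=O(\eta m)$.

If $\zeta(J)$ is small, Lemma 1(b) couples the normalized $f_t$, viewed as distributions on the $J$ cell centres, so that the centres sum to zero. Add an independent tuple of positions within the cells, drawn as in Lemma 1(a). After rescaling, this gives a measure $\psi$ on the zero-sum tuples of $V^T$ with marginals $f_t$ and with $\psi=O_J(mN^{1-T})$ pointwise.

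Put $h_t=f_t+r_t$, so that $m/(2N)\leq h_t\leq3m/N$. By discarding items at random and adding fictitious ones, we turn the random classes into random classes with means $h_t$. Very likely this involves only $O(\eta m)$ items, with a constant that depends only on $T$.

Now form a hypergraph by keeping exact groups independently. A group of random items with values $y=(y_t)$ is kept with probability $\Delta\psi(y)/\prod_th_t(y_t)$. A group formed by $x\in K$ and random items with values $y$ is kept with probability $\Delta\nu_x(y)/\prod_th_t(y_t)$, where the product omits the class of $x$. Both expressions are $O_J(\Delta/d)$, so we may take $\Delta$ to be a small constant times $d$.

An item of $K$ has expected degree $\Delta$. A random item of class $t$ and value $y$ has expected degree $\Delta(f_t(y)+r_t(y))/h_t(y)=\Delta$. By Lemma 2(b) and the Chernoff bound, very likely all degrees are within $\eta'\Delta$ of $\Delta$. By Lemma 2(a), every two items lie in $O(w)=o(\Delta)$ groups. Run the greedy algorithm $n$ times, keep the largest matching, and dissolve the groups that contain fictitious items. Spencer's theorem gives the claim. $\Box$

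\subsection{The absorber}\label{abs}

Put $Q=\lceil Mn^{\kappa-T/2}\rceil$ and $P=\lfloor M/(4Q)\rfloor$, so that $n\leq P\leq n^{T/2-\kappa}$. In this subsection, an item of weight $x$ has value $v(x)=\lceil x/Q\rceil$, and $v(Z)$ is the total value of a collection $Z$. We assume that the numbers of items of $X_0$ of each class and each value in $[-P,P]$ are independent Poisson variables with means $\Omega(n/P)$.

Let $G$ be a connected bipartite multigraph whose edges are coloured with classes. We call $G$ \emph{admissible} if every nonempty set $H$ of edges whose removal leaves $j$ components satisfies
\begin{equation}\label{adm}
|H|\geq(T/2-\kappa)(j-1)+1/2+\kappa .
\end{equation}

\textbf{Lemma 5}. Fix an admissible $G$. Very likely, the following holds for all sets $F$ of at most $\sqrt n$ items, and for all integer demands $b_u$ on the vertices that have equal totals on the two sides and satisfy $\sum_u|b_u|\leq P/2$. The edges can be labelled with distinct items of $X_0\setminus F$ of the right classes, so that the values at each vertex $u$ sum to $b_u$ and all values are at most $\sum_u|b_u|+P/\log n$ in absolute value.

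\textbf{Proof}. Assign each item at random to one of the edges of its class. A \emph{site} is a pair consisting of an edge and a value in $[-P,P]$. Sites are occupied by items independently, and by monotonicity we may assume that each is occupied with the same probability $p=\Theta(n/P)$.

Fix the demands and at most $\sqrt n$ forbidden sites. Let $G$ have $E$ edges, of which $r$ lie outside a spanning tree. Any integer values on these $r$ edges extend uniquely to an integer solution of the vertex equations. The value of a tree edge is a signed sum of demands and of the chosen values. Hence $\Omega(P^r/\log^rn)$ solutions satisfy the required size bound.

If the removal of $H$ leaves $j$ components, then $r-|H|+j-1$ edges of $G-H$ lie outside a spanning forest. Thus $O(P^{r-|H|+j-1})$ solutions have prescribed values on $H$. By (\ref{adm}), $G$ has no bridge, so the forbidden sites exclude only $O(\sqrt nP^{r-1})$ solutions. The number $S$ of remaining solutions is therefore $\Omega(P^r/\log^rn)$.

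Janson's inequality \cite[Theorem 2.14]{JLR} bounds the probability that no solution is fully occupied by $\exp(-\mu^2/(2\bar\Delta))$. Here $\mu=Sp^E$, and $\bar\Delta$ is the expected number of ordered pairs of occupied solutions, possibly equal, that share a site. Classifying the pairs by the set $H$ on which they agree gives
\[
\frac{\bar\Delta}{\mu^2}
=O(\log^rn)\sum_{H\neq\emptyset}\frac{P^{j-1}}{(Pp)^{|H|}}
=O(n^{-1/2-\kappa}\log^rn),
\]
by (\ref{adm}) and $P\leq n^{T/2-\kappa}$. There are only $\exp(O(\sqrt n\log n))$ choices of demands and forbidden sites, so a union bound finishes the proof. $\Box$

The labelling can be found by enumeration. The graph with two vertices and $T$ parallel edges, one of each class, is admissible. Consequently, while at most $\sqrt n$ items have been used, we can find an unused group of any prescribed value $o(P)$ whose items have values $o(P)$.

An \emph{exchanger} for a collection $Z$ is a collection $Y$, disjoint from $Z$, such that both $Y$ and $Y\cup Z$ can be divided into exact groups.

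\textbf{Lemma 6}. Fix $z_0$. Very likely, every balanced collection $Z$ with at most $z_0$ items per class, $v(Z)=0$ and $\sum_{x\in Z}|v(x)|\leq P/2$ has an exchanger of bounded size in $X_0$ that avoids any given $\sqrt n/2$ items.

\textbf{Proof}. There is $h=h(T)>0$ such that, for every $g$, there are arbitrarily large $T$-regular bipartite graphs of girth greater than $g$ in which at least $h|S|$ edges leave each set $S$ of at most half the vertices. One may take the bipartite double cover of a random regular graph. The random graph has girth greater than $g$ with probability bounded away from zero \cite{Bol}, and with high probability its nontrivial eigenvalues are at most $2\sqrt{T-1}+o(1)$ in absolute value \cite{Fr}.

Fix such a graph $G_0$, with $g$ large in terms of $T$, $\kappa$ and $z_0$, and colour its edges properly with the $T$ classes. Every cut of $G_0$ has at least $T$ edges. Indeed, the smaller side of a smaller cut would have at most $T/h$ vertices. It would then induce a forest, and at least $T$ edges would leave it.

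Let $Z$ have $z\geq1$ items per class. Obtain $G$ by deleting from the left side of $G_0$ a set of $z$ vertices at pairwise distances greater than $g$. We claim that $G$ is admissible. Suppose that $G-H$ has $j$ components. At least $T$ edges of $G_0$ leave each component, so $|H|\geq T(j-z)/2$. This gives (\ref{adm}) when $j$ is at least a constant $j_0=j_0(T,\kappa,z_0)$.

If $j<j_0$, we may assume that $|H|\leq Tj_0$, since otherwise (\ref{adm}) holds. By expansion, each component other than the largest has at most $T(j_0+z_0)/h$ vertices. These $j-1$ small components and the deleted vertices thus have fewer than $g$ vertices in all. They induce a forest in $G_0$, and each of its trees contains at most one deleted vertex. Hence at most $j-1$ edges join a small component to another small component or to a deleted vertex. It follows that
\[
|H|\geq T(j-1)-(j-1).
\]
As $T\geq3$, this implies (\ref{adm}) for $j\geq2$. The case $j=1$ is immediate. The same bounds with $H=\emptyset$ show that $G$ is connected.

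Label the $Tz$ deleted edges with the items of $Z$, respecting the classes. If a deleted edge is labelled $x$, give its right end the demand $-v(x)$. Give all other vertices of $G$ the demand $0$, and let $Y$ be a labelling from Lemma 5 that avoids $Z$ and the given items. The left vertices of $G$ divide $Y$ into exact groups, and the right vertices do the same for $Y\cup Z$. $\Box$

We cannot afford an exchanger for every subset of $X_*$. Instead, we build a binary adder whose wires consist of items, and we provide exchangers only for its gates and wires.

\textbf{Lemma 7}. Very likely, the following holds for every collection $X_*$ of $O(k)$ further items with $\sum_{x\in X_*}|v(x)|\leq Pn^{-\kappa}$. We can find in polynomial time a balanced $A\subseteq X_0$ with $v(A)=0$ and $|A|=O(k\log n)$ that has this property: for every balanced $K\subseteq X_*$ with $-Pn^{-\kappa}\leq v(K)\leq0$, we can divide $A\cup K$ into feasible groups in polynomial time.

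\textbf{Proof}. List $X_*$ as $x_1,\dots,x_a$, with the nonnegative values first. We define a network that does not depend on $K$, and a set of active arcs that does.

\emph{Value arcs}. Let $2^r$ be the least power of two greater than $2Pn^{-\kappa}$. Put $v_i=v(x_i)$ if $x_i\in K$, and $v_i=0$ otherwise. Let $S_0=-v(K)$ and $S_i=S_{i-1}+v_i$. Then $0\leq S_i<2^r$ and $S_a=0$.

There are nodes $(i,j)$ for $0\leq i\leq a$ and $0\leq j<r$, and $x_i$ is attached to $(i,0)$. An arc of value $2^j$ runs from $(i-1,j)$ to $(i,j)$. It is active if bit $j$ of $S_{i-1}$ is 1. Consider the carry
\[
u_{ij}=(S_{i-1}\bmod2^j)+v_i-(S_i\bmod2^j).
\]
It is a multiple of $2^j$ at distance less than $2^j$ from $v_i$. It is therefore $0$ if $x_i\notin K$, and otherwise one of at most two numbers known in advance. For $i\geq1$ and $1\leq j<r$, insert arcs with these values from $(i,j-1)$ to $(i,j)$. When $x_i\in K$, activate the one of value $u_{ij}$. Since $u_{i0}=v_i$ and $u_{ir}=0$, value is conserved at every node $(i,j)$ with $i\geq1$, where an attached item of $K$ counts as an input.

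\emph{Class arcs}. We use the standard packing network. Let $b=\lceil\log_2a\rceil$. For each class $t$ there are nodes $(t,i,j)$ with $1\leq i\leq a$ and $0\leq j\leq b$. Arcs of type $t$ run from $(t,i,j)$ to $(t,i,j+1)$ and to $(t,i-2^j,j+1)$, whenever these nodes exist. Another runs from $(i,0)$ to $(t,i,0)$ if $x_i$ has class $t$. For each $i$, the $T$ final nodes $(t,i,b)$ are identified.

If $x_i$ is the $\rho$-th item of class $t$ in $K$, activate the path from $(i,0)$ that is in position $i-((i-\rho)\bmod2^j)$ at stage $j$. It ends in position $\rho$. Paths of the same type are disjoint. To see this, let $i<i'$ have displacements $\delta=i-\rho$ and $\delta'=i'-\rho'$. Then $\delta\leq\delta'$, so
\[
(\delta'\bmod2^j)-(\delta\bmod2^j)\leq\delta'-\delta<i'-i.
\]
Since $K$ is balanced, each final node receives either no active arc or one of each type.

\emph{Realization by items}. The network has bounded degrees and $O(k\log n)$ nodes. Each arc receives a private \emph{head} and \emph{tail}, made of items of $X_0$ with values $o(P)$. For an arc of value $u$, these are groups of values $u$ and $-u$. For an arc of type $t$, take an exact group and let $y$ be its item of class $t$. The head consists of $y$ and a group of value $-v(y)$. The tail consists of the other $T-1$ items and a group of value $v(y)$. Both have value zero. The head has one extra item of class $t$, and the tail lacks one.

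For each arc, choose an exchanger for the union of its head and tail. For each node, consider its attached item, the heads of its incoming arcs and the tails of its outgoing arcs. Choose an exchanger for each nonempty union of these that is balanced and has value zero. All of these collections have bounded size, and $O(k\log n)=o(\sqrt n)$ items are needed in all. By Lemmas 5 and 6, the heads, tails and exchangers can be chosen disjoint, one after another. Let $A$ be their union. It is balanced and has value zero.

Given $K$, group each inactive arc with its exchanger. At a node $(0,j)$, the tail of an active arc is a group of value $-2^j$. At any other node, the heads and tails belonging to it on active arcs, together with the attached item if that item is in $K$, form a balanced collection of value zero. Group this collection with its exchanger. Divide each unused exchanger into exact groups by itself. Every resulting group has value at most zero. It is feasible because the weights were rounded up. $\Box$

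\subsection{The performance guarantee}\label{guar}

\textbf{Proof of Proposition 1}. We use constants $J$, $\beta$, $J_0$, $\alpha$, $D$ and $D'$, chosen in this order. The integers $J$ and $J_0$ are odd and large, $\beta\leq\min\{\beta_0,1\}$ and $\alpha$ are small, and $D$ and $D'$ are large.

\emph{The layers}. Put
\[
\ell_0=\Bigl(\frac12-\frac1{\log n}\Bigr)M,\qquad
\ell_i=\Bigl(1-\frac1{20T}\Bigr)^i\ell_0.
\]
Let $I=O(\log n)$ be the last index with $n\ell_I/M\geq k$, and put $\ell_*=8T\ell_I/\beta$. Let $\omega_t=2$ for $t<T$ and $\omega_T=-2(T-1)$. Define centres by $p_{0t}=p_{*t}=0$ and
\[
p_{it}=\omega_t\bigl\lfloor\min\{\ell_i,(\ell_1-\ell_i)/(2T)\}\bigr\rfloor\qquad(1\leq i\leq I).
\]
The centres of a layer sum to zero, and $|p_{i+1,t}-p_{it}|\leq\ell_i/10+2T$. For $i\in\{0,\dots,I,*\}$, put
\[
k_i=n\ell_i/M,\qquad q_i=\bigl\lceil D'\ell_ik_i^{1-T}\log n\bigr\rceil.
\]
Let $L_i$ be the largest integer at most $\ell_i/q_i$ for which $JJ_0$ divides $N_i=2L_i+1$. Then $L_i\to\infty$ uniformly in $i$. At level $i$, an item of class $t$ and weight $x$ has value $\lceil(x-p_{it})/q_i\rceil$. An exact group at this level is feasible and has slack at most $T(q_i-1)$.

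Let $Y_{it}$ be the interval of weights whose values lie in $[-L_i,L_i]$. It lies within the range of class $t$, because $|p_{it}|+\ell_i\leq\ell_0$. For all but a bounded number of indices $i$, its elements have absolute values between $\ell_i/2$ and $2T\ell_i$. Hence each weight lies in a number of these intervals that is bounded in terms of $T$.

For $1\leq i\leq I$, the layer $X_i$ has two halves $X_i'$ and $X_i''$. An item of class $t$ with weight in $Y_{it}$ goes to each half with probability $\alpha$. An item with weight in $Y_{*t}$ goes to $X_*$ with probability $\alpha$. These outcomes are mutually exclusive, and all other items go to $X_0$. The resulting parts are independent Poisson collections. Each half of $X_i$ has mean $m_i/N_i$ at every class and value, where $m_i=\alpha nN_iq_i/M=(2+o(1))\alpha k_i$. The same holds for $X_*$. Put $m_0=nN_0q_0/M$. For large $D'$, we have $m_i^{T-1}/N_i\geq D\log n$ at every level.

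By Poisson tail bounds, the following facts are very likely. At each level, no value in $[-2L_i,2L_i]$ is taken by more items of the instance than sparseness allows. Each layer $X_i$ with $i\neq0$ has at most $4Tm_i$ items, its class sizes differ by $o(m_i)$, and its total weight is $o(m_i\ell_i)$ in absolute value.

\emph{The slack used}. We form $O(m_i)$ exact groups at level $i$. Define
\[
\sigma=C\Bigl(\sum_im_i(q_i-1)+(Q-1)k\log n\Bigr),
\]
where the constant $C$ is so large that $\sigma$ bounds the total slack of these groups plus $(Q-1)|A\cup X_*|$. We have
\[
m_i(q_i-1)=O(Mn^{-1}k_i^{3-T}\log n),\qquad
(Q-1)k\leq Mn^{-(T-1)/2-\kappa}.
\]
Thus $\sigma=O(Mn^{-1}k^{3-T}\log^2n)$. If $M\leq n^{T/2-\varepsilon}$, then $Q=1$ and $D'\ell_ik_i^{1-T}\log n\leq D'n^{-4\kappa}\log n<1$. In that case every $q_i$ is 1 and $\sigma=0$.

\emph{Steps 2 and 3}. The absolute values $|\lceil x/Q\rceil|$ of the items of $X_*$ sum to $O(Pk^2/n+k)=o(Pn^{-\kappa})$. Lemma 7 therefore provides $A$.

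Apply Lemma 4 at level $0$ to the items of $X_0$ in the intervals $Y_{0t}$, with $K=\emptyset$ and $J_0$ cells. The means are $(1-O(\alpha))m_0/N_0$, which gives (i) for small $\alpha$. The removal of layer $i$ contributes $O(\alpha n\min\{1/J_0,\ell_i/M\})$ to the error in (ii). That error is therefore $O(\alpha m_0\log J_0/J_0)$. Condition (iii) holds for any constant $\eta$, because the intervals of a layer have equal lengths and their centres sum to zero, up to rounding.

Dissolve the groups that meet $A$, and let $K_0$ be the ungrouped part of $X_0\setminus A$. Very likely only $o(n)$ items lie outside the intervals $Y_{0t}$. Hence $|K_0|=O(\alpha n\log J_0/J_0)$, with a constant that depends only on $T$. We choose $J_0$ so that $|K_0|\leq\beta m_1$.

\emph{Step 4}. Suppose that the ungrouped part $K_{i-1}$ of the previous layer has at most $\beta m_i$ items. Its weights are within $(1.1+o(1))\ell_{i-1}<1.2\ell_i$ of the centres at level $i$, so it is sparse at that level.

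Assume (\ref{good}). The instance is the disjoint union of the groups formed so far, $A$, $K_{i-1}$, and the layers $X_i,\dots,X_I,X_*$. The instance, the groups and $A$ are balanced. Their total weights are at most $Mn^{-5\kappa}$ in absolute value, which is $o(m_i\ell_i)$ because $m_i\ell_i=\Omega(Mn^{-4\kappa})$. Summing the bounds for the later layers as geometric series, we find that the class sizes of $K_{i-1}$ differ by $o(m_i)$ and that its total weight is $o(m_i\ell_i)$. The centres sum to zero and are $O(\ell_i)$, so its total value at level $i$ is $o(m_iL_i)$.

These are properties of $K_{i-1}$ alone, and $K_{i-1}$ is independent of $X_i$. We may therefore apply the lemmas conditionally on any $K_{i-1}$ that has them. We never condition on (\ref{good}) itself.

First apply Lemma 4 to $K=K_{i-1}$ and $X_i'$, with $J$ cells. Here $r_t=O(\beta m_i/N_i)$, which gives (i) and $r_t\leq m_i/N_i$ for small $\beta$. The marginals of each $\nu_x$ are unimodal and $O(1/N_i)$, so (ii) holds with $\eta=C_2\beta/J$, where $C_2$ depends only on $T$. The total of $r_t$ is the number of items of $K$ outside class $t$, and $\sum_{t,y}y\,r_t(y)$ is minus the total value of $K$. The properties just established thus give (iii).

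Next apply Lemma 4 to $X_i''$ alone, with the same $\eta$. Finally, consider the items of $K_{i-1}$ that are still ungrouped. There are at most $C_1\eta m_i$ of them, and they are independent of $X_i''$. Complete them with items of $X_i''$ by Lemma 3, and dissolve the earlier groups of $X_i''$ that meet the new ones.

All of $K_{i-1}$ is now grouped. The ungrouped part $K_i$ of $X_i$ has at most $(T^2+2)C_1C_2\beta m_i/J$ items. We choose $J$, in terms of $T$ only, so that this is at most $\beta m_i/2$. For $i<I$ it is then at most $\beta m_{i+1}$, and the induction continues.

\emph{Step 5}. The collection $K_I$ may depend on $X_*$ through $A$, but the whole layer $X_I$ does not. It is sparse at level $*$, and $|X_I|\leq4Tm_I\leq\beta m_*$. Lemma 3 gives disjoint completions in $X_*$ for all the items of $X_I$. We use only those that belong to items of $K_I$.

\emph{Step 6}. Let $K$ be the unused part of $X_*$, and let $s'$ be the total slack of the groups formed so far. Under (\ref{good}), $K$ is balanced and $A\cup K$ has weight $s'-s$. With the values of Section \ref{abs} we have $v(A)=0$, so
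\[
-s\leq Qv(K)\leq s'-s+(Q-1)|A\cup X_*|\leq\sigma-s\leq0.
\]
Since $s/Q\leq Pn^{-\kappa}$, Lemma 7 divides $A\cup K$ into feasible groups. This completes a solution of value at most $c$ in the original weights. We relied on $O(\log n)$ very likely events, so the failure probability is $O(n^{-4T})$. $\Box$

\section{Conclusions}\label{s4}

We have studied MINIMAX\_BSC with a fixed number $T\geq3$ of classes and independent uniform weights in a range $M\geq B^{1+\varepsilon}$. With high probability, a polynomial-time algorithm reduces the excess over $W/B$ to a polynomially small fraction of the range, with an exponent that grows linearly in $T$. When $\gamma M\to0$ it reaches $\lceil W/B\rceil$, which also certifies that its solution is optimal. For three classes, its guarantee matches the counting bound up to a factor $O(\log^2B)$.

The running time is a polynomial of high degree, because the exchangers are found by enumeration. We make no claim that the method competes with simulated annealing on instances of practical size.

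For $T\geq4$, a gap remains between our exponent $(T+1)/2$ and the exponent $T-1$ of Theorem 3. The shrinking layers and the exchangers need about the same slack per group when about $\sqrt B$ items remain, and this determines our exponent. We do not know whether any polynomial-time algorithm can improve on it.

\end{document}
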